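# A Sharp Approximability Threshold for Generalization-Based Privacy-Preserving Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data collection framework of Zhang and Zhang, a respondent generalizes her tuple so that no sensitive value can be linked to her with probability above $1-\tau$. Doing so with minimum information loss is the respondent's problem (RP), for which NP-hardness and a heuristic have been reported. We show that, unless P = NP, the approximability of RP changes exactly at $\tau=1/2$. For every fixed $\tau<1/2$, RP has a fully polynomial approximation scheme that meets the privacy requirement exactly and finds a protecting tuple whenever one exists. For every fixed rational $\tau\in[1/2,1)$, even deciding whether such a tuple exists is NP-complete. In that range, with unit weights, the standard loss measure and more than $1/(1-\tau)$ sensitive values, ratio $n$ is achievable and ratio $n^{1-\delta}$ is NP-hard, where $n$ is the total size of the taxonomies. Finally, under the Exponential Time Hypothesis, exact optimization needs superpolynomial time at every fixed rational threshold, even with unit weights and the standard loss.

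## 1 Introduction

Suppose that Maria is asked to report her age, zip code and medication to an on-line survey. The server shows her the anonymous answers it has received so far, and she may replace each of her values by a more general one. If her answer is too specific, an adversary will link her to her medication. Yet a very general answer can fail too: the earlier answers may already link people like her to some medication, and her answer must then carry enough weight to offset them. Maria wants the most informative answer between these extremes.

Zhang and Zhang [1] formalized this task as the *respondent's problem* (RP), in which all linking probabilities must be at most $1-\tau$ for a privacy threshold $\tau$. Their main theorem and its corollary state that RP is NP-hard, with or without a prescribed sensitive value in the answer. Their algorithm, GTR, is a heuristic. This leaves open whether a respondent can efficiently find a protecting tuple when there is one, and how close to the minimum loss she can get. We answer both questions for every fixed threshold.

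### 1.1 Our Contributions

Throughout, $\tau\in(0,1)$ is rational and $n$ is the total number of taxonomy nodes.

1. For $\tau<1/2$, we give an algorithm that decides whether a protecting tuple exists and returns one within a factor $1+\varepsilon$ of optimal. Its time is polynomial in the input length, $1/\varepsilon$ and $1/(1-2\tau)$. This covers the range $\tau\le0.4$ in which the experiments of [1] produced useful data.
2. For every fixed $\tau\ge1/2$, we prove that the existence of a protecting tuple is NP-complete, so no approximation ratio is achievable unless P = NP. The approximation scheme is recovered if any fixed positive slack in privacy is allowed.
3. For fixed $\tau\ge1/2$, unit weights, the standard loss and more than $1/(1-\tau)$ sensitive values, we achieve ratio $n$ and prove that ratio $n^{1-\delta}$ is NP-hard for every fixed $\delta\in(0,1)$.
4. For every fixed $\tau$ and the standard loss, we prove that exact optimization is NP-hard with weights written in binary. With unit weights, it needs superpolynomial time under the Exponential Time Hypothesis (ETH).

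### 1.2 Related Work

We know of no result on the complexity of RP after [1]. Hardness and approximation results for $k$-anonymity [2], $\ell$-diversity [3] and $t$-closeness [4] concern partitioning a whole table. RP instead chooses one tuple against a fixed table.

The closest algorithmic result is Xu's approximation scheme [5] for knapsack with a minimum filling constraint. Our result differs in two ways. First, Xu assumes a gap between the lower and upper limits. We prove that RP always has such a gap when $\tau<1/2$. Second, we minimize over multiple choices under a product constraint, and compute one candidate list that serves every collected dataset. The trimming technique itself is known. Keeping both extremes of each interval comes from Kellerer et al. [6] (see also [7]), and geometric grids are standard for approximate Pareto sets [8].

Our reductions borrow the prime encoding used for Subset Product [9] and Wojtczak's use of prime denominators [10]. The related product knapsack problem is weakly NP-hard [11, 12]. That hardness needs large numbers, which explicit taxonomies with unit weights do not supply directly. We handle this case with an argument of the kind used by Borwein, Erdélyi and Kós [13] to bound the multiplicity of a zero of a polynomial with small coefficients.

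### 1.3 Road Map

Section 2 defines RP. Section 3 states the theorems and develops the algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Respondent's Problem

We use the model of [1]. A tuple has quasi-identifier (QI) attributes $A_1,\dots,A_d$ and one sensitive attribute (SA). The values of each attribute form an explicitly given rooted tree, its *taxonomy*. A taxonomy is *flat* if it has height one. We write $v\succeq u$, and say that $v$ *covers* $u$, if $v$ is $u$ or an ancestor of $u$. Tuples are compared componentwise.

The respondent's tuple $o$ consists of leaves. The multiset of collected tuples is $G$, and $G_o$ consists of those whose QI value covers $o[QI]$. We let $s$ be the number of SA leaves and $N$ the input length in bits.

### 2.1 Linking Probability

Every leaf has a positive rational weight, and $l(v)$ is the total weight of the leaves covered by $v$. We speak of *unit weights* if all weights are 1. The *dilution* of a QI value $x\succeq o[QI]$ is
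$$W(x)=\prod_{i=1}^d \frac{l(x[A_i])}{l(o[A_i])}.$$
For a tuple we put $W(t)=W(t[QI])$. For an SA value $v$ and an SA leaf $a$, let $\pi_v(a)=l(a)/l(v)$ if $v\succeq a$, and $\pi_v(a)=0$ otherwise. In the notation of [1], $1/W(t)=\phi_{QI}(o,t)$ and $\pi_v(a)=\phi_{SA}(a,v)$. Define
$$f_a=\sum_{t'\in G_o}\frac{\pi_{t'[SA]}(a)}{W(t')},\qquad F=\sum_a f_a .$$

Suppose the respondent submits $t\succeq o$, with $v=t[SA]$ and $\phi=1/W(t)$. She is then linked to $a$ with probability
$$\Pr\nolimits_a(v,\phi)=\frac{f_a+\phi\,\pi_v(a)}{F+\phi},$$
and her *privacy* is $1-\max_a\Pr_a(v,\phi)$.

**Definition 1.** Write $\theta=1-\tau=p/q$ in lowest terms. A tuple $t\succeq o$ *protects* $o$ if it gives privacy at least $\tau$, that is, if
$$f_a+\phi\,\pi_v(a)\le\theta(F+\phi)\quad\text{for every SA leaf }a. \tag{1}$$

*Example 1.* Let the SA leaves be $a=o[SA]$ and $b$, and let $G$ hold two copies of $\langle g,b\rangle$, where $g\succeq o[QI]$. A tuple with SA value $a$ protects $o$ exactly when
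$$\frac{\tau}{\theta}\cdot\frac{W(g)}2\le W(t)\le\frac{\theta}{\tau}\cdot\frac{W(g)}2 .$$
For $W(g)=60$, this range is $[15,60]$ at $\tau=1/3$, $[20,45]$ at $\tau=0.4$, and the single point $30$ at $\tau=1/2$.

### 2.2 Loss of Information

Each node $v$ has a rational loss $L(v)\ge0$, given in the input. The loss of a tuple, or of part of one, is the sum over its components. The *standard loss* is the measure suggested in [1],
$$L(v)=\frac{I(v)-1}{I(\mathrm{root})},$$
where $I(v)$ counts the leaves covered by $v$. Under this measure, a root with at least two leaves has loss at least $1/2$.

### 2.3 Problem Statement

Given the taxonomies, $o$, $G$ and $\tau$, RP asks for a protecting tuple of minimum loss, or a report that none exists. The minimum is denoted by OPT. In RP-FixSA, the value $t[SA]$ is prescribed. A *$\kappa$-approximation* returns a protecting tuple of loss at most $\kappa\cdot\mathrm{OPT}$ whenever a protecting tuple exists, and reports that there is none otherwise.

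## 3 Analysis and Solution

### 3.1 Theoretical Results

**Theorem 1.** *Fix a rational $\tau\in(0,1)$.*

*(a) If $\tau<1/2$, then RP and RP-FixSA have a $(1+\varepsilon)$-approximation running in time polynomial in $N$ and $1/\varepsilon$, for arbitrary weights and losses. If $\tau<1/2$ is part of the input, the time is polynomial in $N$, $1/\varepsilon$ and $1/(1-2\tau)$.*

*(b) If $\tau\ge1/2$, then deciding whether a protecting tuple exists is NP-complete. This holds even for flat taxonomies, with $|G|$ and the integer weights bounded by constants depending only on $\tau$. If $1/\theta$ is an integer, it also holds with unit weights and $s=1/\theta$.*

*(c) Let $\tau\ge1/2$, and restrict RP to unit weights, the standard loss and $s\theta>1$. Then RP has a polynomial-time $n$-approximation, and an $n^{1-\delta}$-approximation is NP-hard for every fixed $\delta\in(0,1)$.*

When $s\theta<1$, no tuple protects $o$, since the linking probabilities sum to 1. Thus (b) and (c) account for all nontrivial values of $s$ under unit weights. The next theorem shows that the factor $1+\varepsilon$ in (a) cannot be replaced by 1.

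**Theorem 2.** *Fix a rational $\tau\in(0,1)$. The following hold for RP and RP-FixSA with the standard loss and taxonomies of height at most three.*

*(a) With weights written in binary, exact optimization is NP-hard.*

*(b) With unit weights, exact optimization in time $N^{O((\log N)^{1-\delta})}$ for any fixed $\delta\in(0,1)$ would contradict ETH.*

The threshold arises because two different sensitive values cannot both have probability above $1/2$. The following lemma makes this quantitative. Call an interval $[w,\rho w]$ with $w>0$ a *$\rho$-window*.

**Lemma 1.** *Let $\tau<1/2$ and $\rho=(\theta/\tau)^2$. If $t$ protects $o$, there is a $\rho$-window $J\ni W(t)$ such that every $t'\succeq o$ with $t'[SA]=t[SA]$ and $W(t')\in J$ protects $o$.*

*Proof.* Let $v=t[SA]$, and let $\Phi$ be the set of all real $\phi>0$ satisfying (1), whether or not a tuple attains them. The constraints are linear, so $\Phi$ is an interval, closed in $(0,\infty)$. Inversion maps $\rho$-windows to $\rho$-windows. It therefore suffices to show that each point of $\Phi$ lies in a $\rho$-window contained in $\Phi$. This is immediate if $\inf\Phi=0$ or $\sup\Phi=\infty$.

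Otherwise $\Phi=[\phi_1,\phi_2]$ with $0<\phi_1\le\phi_2<\infty$, and we need $\phi_2/\phi_1\ge\rho$. The upper end is imposed by a leaf $a$ with $\pi_v(a)>\theta$ and $\Pr_a(v,\phi_2)=\theta$. The lower end is imposed by a leaf $b$ with $\pi_v(b)<\theta$ and $\Pr_b(v,\phi_1)=\theta$. Since $a\ne b$, we have $\Pr_a(v,\phi_1)\le\tau$.

Let $H(\phi)=f_a+\phi\pi_v(a)>0$ and $\bar H(\phi)=F+\phi-H(\phi)$. The function $\bar H$ is nondecreasing, so
$$H(\phi_2)=\frac\theta\tau\,\bar H(\phi_2)\ge\frac\theta\tau\,\bar H(\phi_1)\ge\Big(\frac\theta\tau\Big)^2H(\phi_1).$$
As $f_a\ge0$, we also have $H(\phi_2)\le(\phi_2/\phi_1)H(\phi_1)$. Hence $\phi_2/\phi_1\ge\rho$. ∎

Example 1 shows that this value of $\rho$ is best possible.

### 3.2 Create Anonymous Tuples below the Threshold

A *partial value* assigns values covering those of $o$ to $A_1,\dots,A_i$. Its dilution and loss are the corresponding partial product and sum. Let $0<\varepsilon\le1$ and $\gamma=\varepsilon/(2d)$. The *cell* of a partial value $x$ is the pair
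$$\big(\lfloor\log_\rho W(x)\rfloor,\ \lfloor\log_{1+\gamma}L(x)\rfloor\big),$$
where the second entry is $-\infty$ if $L(x)=0$. The algorithm in Figure 1 keeps at most two partial values per cell.

```
Input:  the taxonomies, o, G, τ, and rationals ρ > 1, ε in (0,1]
Output: a protecting tuple, or "none"
Method:
1.  Y_0 = { the empty partial value };
2.  for i = 1 to d do
3.     X_i = { (y,u) : y in Y_{i-1}, u covers o[A_i] };
4.     from each nonempty cell of X_i, put into Y_i one member
       of least dilution and one member of greatest dilution;
5.  T = { <y,v> : y in Y_d, v covers o[SA], <y,v> protects o };
6.  return a member of T of least loss, or "none" if T is empty;
```

**Fig. 1.** Algorithm: Generalize a Tuple from a Candidate List

**Lemma 2.** *The algorithm runs in time polynomial in its input length, $1/\varepsilon$ and $1/\ln\rho$. For every QI value $x\succeq o[QI]$ and every $\rho$-window $J\ni W(x)$, some $y\in Y_d$ has $W(y)\in J$ and $L(y)\le(1+\varepsilon)L(x)$.*

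*Proof.* The logarithms of all dilutions and all nonzero losses are $O(N)$ in absolute value. So there are $O\big(dN\varepsilon^{-1}(1+N/\ln\rho)\big)$ cells. The cell of a partial value is found by exact comparisons with powers of $\rho$ and $1+\gamma$, which have polynomial length. Condition (1) is also tested in exact rational arithmetic. This gives the time bound.

We prove the second claim by induction for partial values of length $i$, with $Y_i$ in place of $Y_d$ and factor $(1+\gamma)^i$. The case $i=0$ is trivial.

Let $x=(x',u)$ and $\omega=l(u)/l(o[A_i])$. Then $J/\omega$ is a $\rho$-window containing $W(x')$. By induction there is $y'\in Y_{i-1}$ such that $z=(y',u)\in X_i$ satisfies $W(z)\in J$ and $L(z)\le(1+\gamma)^{i-1}L(x)$.

Let $y^-$ and $y^+$ be the members kept from the cell of $z$. Both have loss at most $(1+\gamma)L(z)$, and
$$W(y^-)\le W(z)\le W(y^+)<\rho\,W(y^-).$$
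If neither had its dilution in $J=[w,\rho w]$, then $W(y^-)<w$ and $W(y^+)>\rho w$, contradicting the last inequality. This completes the induction. Finally, $(1+\gamma)^d\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

*Proof of Theorem 1(a).* Run the algorithm with $\rho=(\theta/\tau)^2$. The time bound follows from
$$\ln\rho=4\,\mathrm{artanh}(1-2\tau)\ge4(1-2\tau).$$
Any returned tuple protects $o$, by step 5. If an optimal tuple $t$ exists, take its window $J$ from Lemma 1 and apply Lemma 2 to $t[QI]$. The resulting tuple $\langle y,t[SA]\rangle$ lies in $T$ and has loss at most $(1+\varepsilon)\mathrm{OPT}$. For RP-FixSA, use only the prescribed value in step 5. ∎

Steps 1–4 never read $G$. A client can therefore prepare $Y_d$ before contacting the server.

### 3.3 Create Anonymous Tuples at or above the Threshold

**Corollary 1.** *Let $0<\eta<\tau<1$ be rational. If a protecting tuple exists, then a tuple with privacy at least $\tau-\eta$ and loss at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time polynomial in $N$, $1/\varepsilon$ and $1/\eta$.*

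*Proof.* If $\phi\le\phi'\le(1+\eta)\phi$, then $\Pr_a(v,\phi')\le(1+\eta)\Pr_a(v,\phi)$ for every $a$. So for an optimal $t$, every tuple with the same SA value and dilution in $[W(t)/(1+\eta),W(t)]$ has privacy at least $\tau-\eta$. Apply Lemma 2 with $\rho=1+\eta$, using threshold $\tau-\eta$ in step 5. ∎

*Proof of the upper bound in Theorem 1(c).* If $o$ itself is protecting, return it. Otherwise no tuple of loss zero is protecting, because all such tuples give the same linking probabilities. Every protecting tuple then has loss at least $1/n$.

If $\langle o[QI],\mathrm{root}\rangle$ protects $o$, return it. Its loss is below 1, so the ratio is at most $n$.

In the remaining case, some leaf $b$ has $f_b+1/s>\theta(F+1)$. Every protecting tuple $t$ has $f_b\le\theta(F+\phi)$, and hence $\theta\phi>\theta-1/s$. Therefore
$$W(t)<\frac{s\theta}{s\theta-1}=1+\frac{q}{sp-q}\le1+q .$$
Dilutions are integers under unit weights. Process the attributes in order, keeping a cheapest partial value for each dilution $1,\dots,q$. Testing the resulting QI values with every SA value covering $o[SA]$ solves this case exactly. ∎

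## 4 Lower Bounds

We reduce from the following form of Exact Cover (EC). A family $\mathcal C$ of subsets of $\{1,\dots,m\}$ is given. Each set has one to three elements, and each element lies in one to three sets. The question is whether some subfamily contains every element exactly once.

EC is NP-complete, and under ETH it has no $2^{o(m)}$-time algorithm. We recall the classical reduction from 3-SAT (cf. [9]). For a variable with $r$ occurrences, create elements $x_j,y_j,w_j$ ($j$ modulo $r$), "true" sets $\{x_j,y_j\}$ and "false" sets $\{y_j,x_{j+1}\}$. Add $w_j$ to the $j$th true set if occurrence $j$ is negated, and to the $j$th false set otherwise. Also include $\{w_j\}$ and $\{w_j,c\}$, where the element $c$ stands for the clause containing the occurrence.

An exact cover must take all true sets or all false sets of each variable. This leaves uncovered exactly the $w_j$ of true literals, and the choice can be completed if and only if every clause has a true literal. With $M$ clauses we get $m\le10M$, and ETH excludes time $2^{o(M)}$ for 3-SAT [14].

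Below we assume that $m$ exceeds a suitable constant.

### 4.1 Hardness of Protection

A respondent can always copy the QI value of a tuple in $G_o$. We therefore need a form of Subset Product that stays hard when one related product is known to be attainable.

**Lemma 3.** *From an EC instance one can compute, in polynomial time, integers $z_1,\dots,z_d\ge2$ bounded by a polynomial in $m$, and an index set $S_0$ with product $P=\prod_{i\in S_0}z_i\ge2^m$, such that some index set has product $P/2$ if and only if an exact cover exists.*

*Proof.* Name the first $3m$ odd primes $x_j,y_j,w_j$, with $j$ modulo $m$. Take the following integers:

- $\prod_{j\in C}w_j$ for each $C\in\mathcal C$;
- $x_jy_j$ for each $j$;
- $h_j=w_jy_jx_{j+1}$ for $j\ne1$, and $h_1=2w_1y_1x_2$.

Let $S_0$ index the $h_j$. Then $P/2=\prod_jx_jy_jw_j$ is odd and squarefree. An exact cover, together with all the $x_jy_j$, gives this product.

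Conversely, a selection with product $P/2$ omits $h_1$. If it omits $h_j$, it must contain $x_{j+1}y_{j+1}$ to obtain the factor $x_{j+1}$. It must then omit $h_{j+1}$ to avoid a second factor $y_{j+1}$. So it omits every $h_j$, and the factors $w_j$ come from an exact cover. ∎

*Proof of Theorem 1(b).* Membership in NP follows from (1). For hardness, give $A_i$ a flat taxonomy with $z_i$ leaves of weight 1. Let $g$ have the root in the attributes of $S_0$ and agree with $o$ elsewhere. Then $W(g)=P$, and the attainable dilutions are exactly the subset products.

The SA taxonomy is flat with $s=2q+2$ leaves, including $a=o[SA]$ and another leaf $b$. Since $\tau\ge1/2$, we have $q\ge2p$. Let $G$ consist of $2q-2$ tuples with QI value $g$. Of these, $2p-2$ have SA value $a$, $2p$ have SA value $b$, and the remaining $2q-4p$ have distinct other leaves.

Put $\xi=P/W(t)$ and multiply (1) by $P$. Its right side becomes $2p+\theta(\xi-2)$. If $t[SA]=a$, the constraints for $a$ and $b$ are
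$$2p+(\xi-2)\le2p+\theta(\xi-2),\qquad 2p\le2p+\theta(\xi-2).$$
They force $\xi=2$, and the other constraints hold there. Thus
$$\text{a tuple with SA value }a\text{ protects }o\iff W(t)=P/2. \tag{2}$$
If $t[SA]$ is the root, the constraint for $b$ is
$$\xi\,\big(\theta-\pi_{\mathrm{root}}(b)\big)\ge2\theta. \tag{3}$$
Give $b$ weight $p(s-1)$ and every other SA leaf weight $q-p$. Then $\pi_{\mathrm{root}}(b)=\theta$, so (3) fails. By (2) and Lemma 3, a protecting tuple exists exactly when an exact cover does.

If $p=1$, we may instead use $q$ SA leaves of weight 1, and put two tuples with QI value $g$ into $G$ for each leaf other than $a$. The same calculation applies. ∎

*Proof of the lower bound in Theorem 1(c).* Use the construction with $s=2q+2$, but give all SA leaves weight 1. Then $1/s\le\theta/2$. The tuple $\langle o[QI],\mathrm{root}\rangle$ has $\xi=P\ge4$ and satisfies (3). It protects $o$, because $b$ is the most frequent SA value in $G$.

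Fix an integer $k$ with $\delta(k+1)\ge3$, and let $Z=\sum_iz_i$. Above each QI taxonomy place a new root, and attach leaves of weight 1 to it until it covers $Z^k$ leaves. Keep $G$ unchanged. Since $d\le Z/2$, we have $n\le d(Z^k+2)+s+1\le Z^{k+1}$.

If an exact cover exists, (2) gives $\mathrm{OPT}\le Z^{1-k}$. An $n^{1-\delta}$-approximation then returns loss at most $Z^{2-\delta(k+1)}\le1/Z<1/2$. If none exists, every protecting tuple contains the SA root or a new QI root, and so has loss at least $1/2$. The approximation therefore decides EC. ∎

*Remark 1.* Both constructions with $s=2q+2$ can be extended so that every collected tuple protected its own sender when submitted. Choose a QI value $g'\ne o[QI]$ that consists of leaves and is covered by $g$. Let all senders have QI value $g'$. Precede $G$ by $2q$ copies of $\langle g',\mathrm{root}\rangle$ and then one copy of $\langle g',a\rangle$. These tuples do not affect $o$.

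The first $2q$ submissions give linking probabilities $\pi_{\mathrm{root}}\le\theta$. After any later submission, the sender's total $F$ is at least $2q+1$, of which the tuples with QI value $g$ contribute at most $2q/P\le\theta$. Her value $f_b$ is at most $2q\theta+\theta$. Every other leaf $a'$ has $\pi_{\mathrm{root}}(a')\le1/(2q)$, so $f_{a'}\le2+\theta$. Both bounds are at most $\theta(2q+1)$.

*Remark 2.* The dependence on $1/(1-2\tau)$ in Theorem 1(a) cannot be dropped unless P = NP. Use the flat QI taxonomies above in Example 1, with $l(a)=1$, $l(b)=2$ and $\tau=P/(2P+1)$. The SA root never protects $o$, because it links her to $b$ with probability at least $2/3>\theta$. The range in the example contains no integer other than $P/2$.

### 4.2 Hardness of Exact Optimization

Below the threshold, privacy alone cannot force an exact product. We instead let privacy bound a product from below and let the loss bound a sum from above. Call rationals $r_j>1$ and $c_j>0$ ($1\le j\le m$) *concordant* if, for every nonzero $e\in\{-2,\dots,2\}^m$, the sums
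$$\sum_je_j\ln r_j\qquad\text{and}\qquad\sum_je_jc_j$$
are both positive or both negative.

**Lemma 4.** *For $m\ge2$, each of the following choices is concordant.*

*(a) $c_j=1/w_j$ and $r_j=1+c_j/B$, where $w_j$ is the $j$th odd prime and $B=2m\prod_jw_j$.*

*(b) $c_j=j/(Q+j)$ and $r_j=1+j/Q$, where $Q=8m^{k+3}$ and $k=\lceil2\sqrt m\log_2(2m)\rceil$.*

*Proof.* (a) The integer $(\prod_jw_j)\sum_je_jc_j$ is not divisible by $w_i$ when $e_i\ne0$. So $|\sum_je_jc_j/B|\ge2m/B^2$. Since $|\ln(1+y)-y|\le y^2/2$ for $y\ge0$, the sum $\sum_je_j\ln r_j$ differs from $\sum_je_jc_j/B$ by at most $m/B^2$.

(b) Let $\sigma_i=\sum_je_jj^i$. We first show that one of $\sigma_1,\dots,\sigma_{k+1}$ is nonzero. Let $j_0$ be the least index with $e_{j_0}\ne0$, and put
$$\psi(y)=T_k\big(1+2(j_0+1-y)/m\big),$$
where $T_k$ is the Chebyshev polynomial of degree $k$. Then $|\psi(j)|\le1$ for $j_0<j\le m$. For $y\ge1$ we have $T_k(y)\ge\frac12(y+\sqrt{y^2-1})^k$, so
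$$\psi(j_0)\ge\tfrac12(1+2/\sqrt m)^k\ge\tfrac12\,2^{k/\sqrt m}\ge2m^2 .$$
In $\sum_je_j\,j\,\psi(j)$, the term $j_0$ has absolute value at least $2m^2$, while the others total at most $2m(m-1)$ in absolute value. This sum is therefore nonzero, and it is a linear combination of $\sigma_1,\dots,\sigma_{k+1}$.

Let $h\le k+1$ be the least positive index with $\sigma_h\ne0$. Expanding in powers of $1/Q$ gives
$$\sum_je_jc_j=\sum_{i\ge h}\frac{(-1)^{i-1}\sigma_i}{Q^i},\qquad h\sum_je_j\ln r_j=\sum_{i\ge h}\frac hi\cdot\frac{(-1)^{i-1}\sigma_i}{Q^i}.$$
The two series have the same first term, whose absolute value is at least $Q^{-h}$ because $\sigma_h$ is an integer. Since $|\sigma_i|\le2m^{i+1}$, the remainder of either series has absolute value at most $4m^{h+2}/Q^{h+1}<Q^{-h}$. Both sums have the sign of the first term. ∎

The advantage of choice (b) is that $\log Q=O(\sqrt m\log^2m)$ is much smaller than $m$.

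*Proof of Theorem 2.* We give the common argument first and then the two constructions.

The SA taxonomy is flat with unit weights. It has the leaf $a=o[SA]$ and $2q-2p$ other leaves. For a QI value $g\succeq o[QI]$ specified below, $G$ contains $2p-1$ copies of $\langle g,a\rangle$ and one tuple $\langle g,a'\rangle$ for each other leaf $a'$. For $t[SA]=a$ and $\xi=W(g)/W(t)$, condition (1) reads
$$2p+(\xi-1)\le2p+\theta(\xi-1),\qquad1\le2p+\theta(\xi-1).$$
The second inequality always holds. So a tuple with SA value $a$ protects $o$ exactly when $W(t)\ge W(g)$.

Given an EC instance and concordant numbers, put
$$R_C=\prod_{j\in C}r_j,\qquad c_C=\sum_{j\in C}c_j,\qquad K=8|\mathcal C|.$$
Each $C\in\mathcal C$ will have an attribute with two nodes $v_C\succeq u_C$ covering the leaf of $o$. There will also be auxiliary attributes. For $\mathcal S\subseteq\mathcal C$, let $t_{\mathcal S}$ take $v_C$ for $C\in\mathcal S$, take $u_C$ for $C\notin\mathcal S$, and agree with $o$ elsewhere. Writing $U=W(t_\emptyset)$, we will ensure:

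1. $W(t_{\mathcal S})=U\prod_{C\in\mathcal S}R_C$ and $W(g)=U\prod_jr_j$.
2. $L(t_{\mathcal S})=L(t_\emptyset)+\frac1K\sum_{C\in\mathcal S}c_C$ and $L(t_{\mathcal C})\le1/4$.
3. Every protecting tuple of loss below $1/2$ is some $t_{\mathcal S}$.

Let $D=L(t_\emptyset)+\frac1K\sum_jc_j$. Every element lies in some set, so $D\le L(t_{\mathcal C})\le1/4$. For a subfamily $\mathcal S$, let $e_j+1$ be the number of its sets that contain $j$. Then $-1\le e_j\le2$, and
$$\ln\frac{W(t_{\mathcal S})}{W(g)}=\sum_je_j\ln r_j,\qquad L(t_{\mathcal S})-D=\frac1K\sum_je_jc_j .$$
By concordance, $t_{\mathcal S}$ protects $o$ with loss at most $D$ if and only if $e=0$. By property 3, a protecting tuple of loss at most $D$ therefore exists exactly when an exact cover does. The same holds if the SA value $a$ is prescribed.

*Construction for (a).* Use Lemma 4(a). Write $c_C=\mu_C/\nu_C$ with $\nu_C=\prod_{j\in C}w_j$, and note that $c_C<1$. Let $u_C$ be the leaf of $o$, with weight 1. Its parent $v_C$ has $\mu_C$ further leaves, each of weight $(R_C-1)/\mu_C$. The parent of $v_C$ is the root, which gets leaves of weight 1 until it covers $K\nu_C$ leaves. Then $l(v_C)=R_C$ and $L(v_C)=c_C/K$.

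Add one flat auxiliary attribute with two leaves: that of $o$, with weight 1, and another with weight $\prod_jr_j-1$. Let $g$ take the root there and agree with $o$ elsewhere. Properties 1 and 2 hold with $U=1$. Property 3 holds because a tuple of loss below $1/2$ contains no root. The construction takes polynomial time, which proves (a).

*Construction for (b).* Use Lemma 4(b), and define the positive integers
$$\alpha_C=\prod_{j\in C}(Q+j),\qquad\beta_C=Q^{|C|},\qquad\mu_C=c_C\,\alpha_C .$$
Thus $R_C=\alpha_C/\beta_C$. We also have
$$c_C\le\sum_{j\in C}j/Q\le R_C-1,\qquad\prod_{C\in\mathcal C}R_C\le e^{3m^2/Q}<2.$$

In the attribute of $C$, the proper ancestors of the leaf of $o$ are $u_C$, $v_C$ and the root. Attach leaves of weight 1 to them so that
$$I(u_C)=\beta_C\mu_C,\qquad I(v_C)=\alpha_C\mu_C,\qquad I(\mathrm{root})=K(\alpha_C-\beta_C)\alpha_C .$$
This is possible because
$$\frac{I(v_C)}{I(\mathrm{root})}=\frac{c_CR_C}{K(R_C-1)}\le\frac2K .$$
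The same bound gives $L(t_{\mathcal C})\le1/4$. Also $L(v_C)-L(u_C)=c_C/K$, so property 2 holds.

Assign each element $j$ to one set containing it. For each $C$, add a flat auxiliary attribute with
$$\beta_C\mu_C\prod_{j\text{ assigned to }C}r_j$$
leaves of weight 1. This number is an integer between $Q$ and $\alpha_C\mu_C$. Let $g$ take all auxiliary roots and agree with $o$ elsewhere. Then property 1 holds with $U=\prod_C\beta_C\mu_C$.

A tuple of loss below $1/2$ contains no root, so it agrees with $o$ on SA and on the auxiliary attributes. If it also keeps the leaf of $o$ in the attribute of some $C$, its dilution is at most $W(t_{\mathcal C})/I(v_C)<2U/Q<W(g)$, and it does not protect $o$. This proves property 3.

There are at most $6m$ QI attributes, each with at most $K(2Q)^6$ leaves. So the instance has length $N\le2^{O(\sqrt m\log^2m)}$ and can be built within the same time bound. An algorithm running in time $2^{O((\log N)^{2-\delta})}$ would decide EC in time $2^{o(m)}$, contradicting ETH. ∎

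## 5 Conclusions

Unless P = NP, the approximability of the respondent's problem changes at $\tau=1/2$. For fixed thresholds below it, the protecting dilutions come in windows of constant ratio, and a client can get arbitrarily close to the minimum loss with no sacrifice of privacy. At or above it, a window can shrink to a point, and the existence of a protecting tuple is NP-complete. As in [1], protection refers to the moment of submission.

For $\tau<1/2$ with unit weights and the standard loss, our lower bound on exact optimization relies on ETH. Whether that special case is NP-hard remains open.
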